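\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\mpc}{{\sc max pom capr}}
\newcommand{\mpcd}{{\sc max pom capr-d}}
\newcommand{\ST}{\Sigma_2^p}
\newcommand{\opt}{\mathrm{opt}}
\begin{document}
\title{\bf Approximating maximum Pareto optimal matchings\\ under compulsory prerequisites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the allocation of applicants to courses when courses have compulsory prerequisites and applicants compare bundles lexicographically. Cechl\'arov\'a, Klaus and Manlove showed that a Pareto optimal matching (POM) can be found efficiently in this model, whereas finding one of maximum cardinality is NP-hard. We determine how well the latter problem can be approximated in terms of the largest capacity $Q$ of an applicant, the number $n_1$ of applicants and, up to a constant factor, their total capacity $N$.

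Serial dictatorship, with an order computable in polynomial time, achieves the ratio $\min\{Q,n_1,\sqrt N\}$. We prove a lower bound for each of these terms. Unless P=NP, the ratio $Q-\varepsilon$ cannot be achieved for any fixed $Q\ge2$, and the ratio $n_1-\varepsilon$ cannot be achieved for any fixed $n_1\ge2$. Moreover it is $\ST$-hard to distinguish instances that have a POM of size $N$ from those in which every POM has size less than $6\sqrt N$. These lower bounds hold even if all applicants have the same prerequisites, and every course has one place and at most four prerequisites. We also show that testing Pareto optimality is co-NP-complete when all applicants have the same prerequisites, which answers a question of the above authors.
\end{abstract}

\section{Introduction}
A university that allocates students to optional courses will usually want the allocation to be Pareto optimal, so that no student can be helped without harming another. Pareto optimal matchings (POMs) can differ in size, and a natural second objective is to fill as many places as possible.

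In the classical models the two objectives are easy to reconcile. For House Allocation, where each agent receives at most one object, Abraham et al.\ \cite{ACMM04} compute a maximum cardinality POM in polynomial time. They start from a maximum matching and improve it, using Gale's Top Trading Cycles method \cite{SS74}. The problem remains tractable in the many-to-many case with lexicographic preferences, although it becomes NP-hard when courses have prices and applicants have budgets \cite{CEFMMP14}.

\subsubsection*{Prerequisites and the size of a matching}
Cechl\'arov\'a, Klaus and Manlove \cite{CKM18} introduced the Course Allocation problem with compulsory prerequisites ({\sc capr}), in which an applicant may take a course only together with all of its prerequisites. For lexicographic preferences they gave a sequential mechanism, {\sf SM-CAPR}, that finds a POM in polynomial time but cannot reach every POM. They proved that testing Pareto optimality is co-NP-complete when prerequisites may depend on the applicant. They also proved that \mpc, the problem of finding a maximum cardinality POM, is NP-hard. For corequisites they obtained a much stronger bound: unless P=NP, a largest POM cannot be approximated within $N^{1-\varepsilon}$, where $N$ is the total capacity of the applicants.

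For prerequisites, we are not aware of any earlier approximation guarantee or explicit inapproximability factor. It is shown in \cite[Example 13]{CKM18} that {\sf SM-CAPR} can perform badly under an unfortunate policy, and it is suggested there that a constant bound on the number of prerequisites of a course might permit better approximations. The same paper leaves open whether the decision version of \mpc\ lies in NP, and how hard it is to test Pareto optimality when all applicants have the same prerequisites.

Several related problems are known to be hard. In House Allocation it is NP-complete to decide whether a given pair belongs to some POM \cite{SS15}, and Bir\'o and Gudmundsson \cite{BG21} study the more general problem of finding a POM of maximum weight. Finding a largest POM is NP-hard in the presence of lower quotas \cite{CF17}, and in multiple partners matching with lexicographic preferences \cite{BC22}. In fair division with additive utilities, deciding whether some Pareto optimal allocation is envy-free is $\ST$-complete \cite{KBKZ09}; see Bu and Tao \cite{BT26} for recent refinements. Streit and Garg \cite{SG26} give approximation algorithms for a single decision maker subject to prerequisites, a setting in which Pareto optimality plays no role.

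\subsubsection*{Our contribution}
Preferences are lexicographic throughout. Let $Q$ be the largest capacity of an applicant and let $n_1$ be the number of applicants. We first show that a suitably ordered serial dictatorship approximates \mpc\ within $\min\{Q,n_1,\sqrt N\}$ in polynomial time (Theorem \ref{t_alg}). Thus the $N^{1-\varepsilon}$ bound for corequisites does not carry over to prerequisites, unless P=NP.

Our main results are the following lower bounds. In all of them the prerequisites are common to all applicants and each course has capacity 1.
\begin{itemize}
\item For every fixed $Q\geq 2$ and $\varepsilon>0$, approximation within $Q-\varepsilon$ is NP-hard, even with at most one prerequisite per course (Theorem \ref{t_Q}).
\item For every fixed $n_1\geq2$ and $\varepsilon>0$, approximation within $n_1-\varepsilon$ is NP-hard, even with at most four prerequisites per course (Theorem \ref{t_n}).
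\item Approximation within $\sqrt N/6$ is $\ST$-hard, as is approximation within $Q/4$ for every fixed $Q\geq4$, even with at most two prerequisites per course (Theorem \ref{t_sigma}).
\end{itemize}
So $Q$ and $n_1$ are exact thresholds unless P=NP, and a constant bound on the number of prerequisites does not in general help. In terms of $N$, even an algorithm with an NP oracle, such as an integer programming solver, can improve on our guarantee by only a constant factor, unless the polynomial hierarchy collapses.

The last construction has three further consequences. The decision version of \mpc\ is $\ST$-complete (Corollary \ref{c_sigma}). Testing Pareto optimality is co-NP-complete for common prerequisites, even with complete preference lists and capacities at most 3 (Theorem \ref{t_dom}). Finally, there are instances with a POM of size $N$ on which {\sf SM-CAPR} fills fewer than $6\sqrt N$ places under \emph{every} policy (Example \ref{e_sm}).

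Section \ref{s_def} fixes the notation and Section \ref{s_alg} presents the algorithm. The two exact thresholds are proved in Section \ref{s_exact}, and the $\ST$-hardness results in Section \ref{s_sigma}. Section \ref{s_open} lists some remaining questions.

\section{Definitions and notation}\label{s_def}
\subsection{Compulsory prerequisites}
We use the model of \cite{CKM18}. An instance $I$ of {\sc capr} has a set $A$ of $n_1$ \emph{applicants} and a set $C$ of \emph{courses}, with positive integer \emph{capacities} $q(a)$ and $q(c)$. We write $Q=\max_{a\in A}q(a)$ and $N=\sum_{a\in A}q(a)$. Each applicant $a$ has a strictly ordered list $P(a)$ of \emph{acceptable} courses, written from best to worst, and a strict partial order $\to_a$ on $C$. If $c\to_a c'$ then $c'$ is a \emph{prerequisite} of $c$ for $a$. Prerequisites of acceptable courses are assumed to be acceptable. A course is \emph{elementary} for $a$ if it has no prerequisites for her.

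A bundle $S\subseteq P(a)$ is \emph{feasible} for $a$ if $|S|\le q(a)$ and $S$ contains all of her prerequisites of each of its members. For $M\subseteq A\times C$, let $M(a)$ be the set of courses paired with $a$, and let $M(c)$ be the set of applicants paired with $c$. We say that $a$ \emph{holds} the courses in $M(a)$. The set $M$ is a \emph{matching} if every $M(a)$ is feasible and $|M(c)|\le q(c)$ for every $c$. Its \emph{size} is $|M|$. An applicant or course is \emph{full} if its capacity is attained.

We call an instance \emph{simple} if all applicants have the same prerequisites, every course has capacity 1, and every course that is a prerequisite is elementary. All of our reductions produce simple instances. In each reduction we fix one linear order on all the courses, and $[S]$ in a preference list stands for the members of $S$ in that order.

\subsection{Pareto optimality}
An applicant prefers a bundle $S'$ to a different bundle $S$ if the best course in their symmetric difference lies in $S'$. In that case we call this course her \emph{gain}. We shall use two immediate properties of the gain.
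\begin{itemize}\itemsep0pt
\item[(G1)] She prefers her gain to every course in $S\setminus S'$.
\item[(G2)] If $S'$ is feasible and $|S|$ equals her capacity, then she prefers her gain to some course in $S$.
\end{itemize}
Property (G2) follows from (G1), because $S\setminus S'$ cannot be empty.

A matching $M'$ \emph{dominates} $M$ if some applicant prefers her bundle in $M'$ and none prefers her bundle in $M$. Preferences over bundles are strict, so every applicant then either keeps exactly the same bundle or has a gain. A \emph{POM} is a matching that is not dominated.

In a \emph{serial dictatorship} the applicants are ordered, and each in turn takes her best feasible bundle among the courses that still have a free place. She finds it by scanning her list and adding each course, with its missing prerequisites, whenever the capacities allow this. The outcome is a POM, since the first applicant whose bundle differs in a dominating matching could have taken that bundle herself. The mechanism {\sf SM-CAPR} interleaves these scans according to a \emph{policy}, which is a sequence containing each applicant $a$ exactly $q(a)$ times. A turn ends after one successful addition, or at the end of the list. Its outcome is also a POM \cite[Theorem 5]{CKM18}.

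\subsection{Large POMs}
Let $\opt(I)$ be the maximum size of a POM in $I$. The problem \mpc\ asks for a POM of this size, and \mpcd\ asks whether $\opt(I)$ is at least a given integer. An algorithm \emph{approximates} \mpc\ \emph{within} $\rho$ if it always returns a POM of size at least $\opt(I)/\rho$.

\section{An approximation algorithm}\label{s_alg}
In this section we allow courses of capacity 0, so that we can pass to residual instances. Let $B(a)$ be the best feasible bundle of $a$ among the courses of positive capacity, and let $k=\max_{a\in A}|B(a)|$. A \emph{reservation} is a matching in which every applicant holds at most one course, which is necessarily elementary for her. Let $\nu=\nu(I)$ be the maximum size of a reservation. A maximum reservation can be found by a bipartite matching algorithm.

\begin{lem}\label{l_upper}
Every matching has size at most $\nu k$.
\end{lem}
\begin{proof}
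Let $M$ be a matching. Each non-empty bundle in $M$ contains a course that is elementary for its holder. Keeping one such course from each bundle gives a reservation, so at most $\nu$ bundles are non-empty.

Suppose that $|M(a)|>|B(a)|$ for some $a$. Choose $c\in M(a)\setminus B(a)$ that has no prerequisite in $M(a)\setminus B(a)$. Then all prerequisites of $c$ lie in $B(a)$, so $B(a)\cup\{c\}$ is feasible. It is preferred to $B(a)$, a contradiction. Hence every bundle in $M$ has size at most $k$.
\end{proof}

The next proof uses trading cycles, in the spirit of \cite{SS74,ACMM04}, to choose the next dictator.

\begin{lem}\label{l_nu}
An order of the applicants for which serial dictatorship gives a matching of size at least $\nu$ can be found in polynomial time.
\end{lem}
\begin{proof}
We first find an applicant $a$ and a maximum reservation $R$ with $R(a)\subseteq B(a)$. Start from any maximum reservation $R$. If some applicant holds nothing in $R$, we take her to be $a$. Otherwise $B(a')\neq\emptyset$ for each applicant $a'$, and we choose a course $e(a')\in B(a')$ that is elementary for her. If some $e(a')$ is not full in $R$, we move $a'$ to $e(a')$ and let $a=a'$. If all these courses are full, let each $a'$ point to an applicant who holds $e(a')$ in $R$. The pointers contain a cycle, possibly a loop. Moving each $a'$ on this cycle to $e(a')$ does not change the number of holders of any course, and we let $a$ be any applicant on the cycle.

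Make $a$ the first dictator. Let $I'$ be obtained by deleting $a$ and decreasing by 1 the capacity of each course in $B(a)$. Remove from $R$ the pair containing $a$, if there is one. For each $c\in B(a)\setminus R(a)$, also remove one pair containing $c$, if there is one. Since $R(a)\subseteq B(a)$, at most $|B(a)|$ pairs are removed. What remains is a reservation in $I'$, so
\[|B(a)|+\nu(I')\ge\nu(I).\]
The result follows by induction on the number of applicants.
\end{proof}

\begin{thm}\label{t_alg}
Given an instance of {\sc capr} whose largest matching has size $\mu$, a POM of size at least $\mu/\min\{Q,n_1,\sqrt N\}$ can be found in polynomial time by serial dictatorship. In particular, \mpc\ is approximable within $\min\{Q,n_1,\sqrt N\}$.
\end{thm}
\begin{proof}
Run serial dictatorship twice: once with the order from Lemma \ref{l_nu}, and once with an order that begins with an applicant $a$ for whom $|B(a)|=k$. The larger outcome $M$ is a POM with $|M|\geq\max\{\nu,k\}$. Since $k\le Q$ and $\nu\le n_1$, Lemma \ref{l_upper} gives $\mu\le Q|M|$ and $\mu\le n_1|M|$. It also gives $\sqrt\mu\le|M|$. As $\mu\le N$, it follows that $\mu\le\sqrt N\,|M|$.
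\end{proof}

\section{Exact thresholds}\label{s_exact}
We show that the ratio $Q$ is optimal in Section \ref{ss_Q}, and that the ratio $n_1$ is optimal in Section \ref{ss_n}.

\subsection{Bounded capacities}\label{ss_Q}
Let $H=(V,E)$ be a hypergraph with $n$ vertices in which every edge has at least two vertices. A set of vertices is \emph{independent} if it contains no edge, and $\alpha(H)$ is the largest size of such a set. A \emph{selector} for $v\in V$ is a set obtained by choosing one vertex of $e\setminus\{v\}$ for each edge $e$ that contains $v$.

For $Q\geq2$ we define a simple instance $I(H,Q)$. For each $v\in V$ there is a course $v$, and a set $D_v$ of $Q-1$ further courses whose only prerequisite is $v$. There is an applicant $b_v$, and an applicant $a_{v,S}$ for each selector $S$ for $v$. All applicants have capacity $Q$, and their lists are
\[
P(a_{v,S}):\ [S],\ v,\ [D_v] \qquad\qquad P(b_v):\ v.
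\]
Thus $a_{v,S}$ can use $v$ to fill $Q$ places, but would give them all up for one more course from $S$. There may be many selectors, but applicants who receive nothing do not affect the size of a matching.

\begin{lem}\label{l_hyper}
We have $\opt(I(H,Q))=n+(Q-1)\alpha(H)$. Moreover, from any POM $M$ we can efficiently obtain an independent set $U$ with $|M|\le n+(Q-1)|U|$.
\end{lem}
\begin{proof}
Let $U$ be an independent set. Every edge has a vertex outside $U$, so each $v\in U$ has a selector $S_v$ disjoint from $U$. Run serial dictatorship with the applicants $b_v$ ($v\notin U$) first, the applicants $a_{v,S_v}$ ($v\in U$) next, and the others last. The first group takes all of $V\setminus U$. Each $a_{v,S_v}$ then takes $\{v\}\cup D_v$. We obtain a POM of size $n+(Q-1)|U|$.

Conversely, let $M$ be a POM. Let $U$ be the set of those $v\in V$ that are held by an applicant of the form $a_{v,S}$. For $v\in U$ denote this applicant by $a_v$ and her selector by $S_v$. A course in $D_v$ can be held only if $v\in U$, so $|M|\le n+(Q-1)|U|$.

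Suppose that $U$ contains an edge $e$. For each $v\in e$ choose $\pi(v)\in S_v\cap e$. The map $\pi:e\to e$ has no fixed point, so it has a cycle $Z$ of length at least 2. For each $v\in Z$, take $v$ and any courses in $D_v$ away from $a_v$, and give her $\pi(v)$. These applicants are distinct, their new bundles are feasible, and each course in $Z$ still has one holder. Each $a_v$ prefers $\pi(v)$ to every course that she loses. So $M$ is dominated, a contradiction. Hence $U$ is independent.
\end{proof}

We need the following result of Dinur, Guruswami, Khot and Regev \cite{DGKR05}. The degree bound is recorded by Guruswami and Lee \cite[Theorem 5 and Appendix B.2]{GL17}.

\begin{thm}[\cite{DGKR05,GL17}]\label{t_dgkr}
For every integer $r\ge3$ and every $\delta>0$ there is a constant $\Delta$ such that the following cases are NP-hard to distinguish, given an $r$-uniform hypergraph with $n$ vertices and maximum degree at most $\Delta$: (i) some vertex cover has size at most $(1+\delta)n/(r-1)$; (ii) every vertex cover has size at least $(1-\delta)n$.
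\end{thm}

\begin{thm}\label{t_Q}
Fix $Q\ge2$ and $\varepsilon>0$. Unless P=NP, \mpc\ is not approximable in polynomial time within $Q-\varepsilon$ when every applicant has capacity $Q$. This holds even for simple instances in which each course has at most one prerequisite and the list lengths are bounded by a constant depending on $Q$ and $\varepsilon$.
\end{thm}
\begin{proof}
Choose $\delta\in(0,\frac12)$ so small that
\[\frac{1+(Q-1)(1-\delta)}{1+(Q-1)\delta}>Q-\varepsilon,\]
and then $r\geq3$ so large that $(1+\delta)/(r-1)\le\delta$. Let $H$ be a hypergraph as in Theorem \ref{t_dgkr}. Each vertex has at most $(r-1)^\Delta$ selectors, so $I(H,Q)$ can be constructed in polynomial time. Its lists have length at most $\Delta+Q$.

Independent sets are the complements of vertex covers. By Lemma \ref{l_hyper}, the optimum is at least $(1+(Q-1)(1-\delta))n$ in case (i), and at most $(1+(Q-1)\delta)n$ in case (ii). An approximation within $Q-\varepsilon$ would distinguish the two cases.
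\end{proof}

When capacities may grow, one prerequisite per course already forces the exponent $1/2$ in Theorem \ref{t_alg}.

\begin{cor}
Unless P=NP, \mpc\ is not approximable in polynomial time within $N^{1/2-\varepsilon}$ for any $\varepsilon>0$, even for simple instances in which each course has at most one prerequisite.
\end{cor}
\begin{proof}
Let $H$ be a graph with $n\geq2$ vertices. The only selector for a vertex is its neighbourhood, so $I(H,n)$ has polynomial size and $N=2n^2$. By Lemma \ref{l_hyper} its optimum is at least $n\alpha(H)$. From a POM $M$ we obtain an independent set $U$ with $|M|\le 2n|U|$, replacing $U$ by a single vertex if it is empty. An approximation within $N^{1/2-\varepsilon}$ would therefore approximate a maximum independent set within $O(n^{1-2\varepsilon})$. But approximating this within $n^{1-\varepsilon}$ is NP-hard \cite{Zuc07}.
\end{proof}

\subsection{A bounded number of applicants}\label{ss_n}
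Our next reduction is from the following NP-complete problem \cite[Problem SP4]{GJ79}.
\begin{quote}
\emph{Name:} {\sc set splitting}\\
\emph{Instance:} a hypergraph $H=(V,E)$ whose edges have size 2 or 3.\\
\emph{Question:} can $V$ be split into two classes, neither of which contains an edge?
\end{quote}

\begin{thm}\label{t_n}
Fix $n_1\ge2$ and $\varepsilon>0$. Unless P=NP, \mpc\ with $n_1$ applicants is not approximable in polynomial time within $n_1-\varepsilon$, even for simple instances in which each course has at most four prerequisites.
\end{thm}
\begin{proof}
Given $H$, we construct a simple instance with applicants $a_1,\dots,a_{n_1}$ and the following courses:
\begin{itemize}\itemsep0pt
\item a copy $V_{ij}=V_{ji}$ of $V$ for each unordered pair of distinct indices $i,j$;
\item two courses $u_i$ and $w_i$ for each $i$;
\item a course $t_{ij}^e$ for each ordered pair of distinct indices $i,j$ and each $e\in E$, whose prerequisites are $w_j$ and the copies in $V_{ij}$ of the vertices of $e$;
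\item a set $D_i$ of $L$ courses for each $i$, each with prerequisites $u_i$ and $w_i$.
\end{itemize}
Here $L=\lceil n_1s/\varepsilon\rceil$, where $s$ is the number of courses of the first three kinds. Let $V_i=\bigcup_{j\ne i}V_{ij}$ and $T_i=\{t_{ij}^e:j\ne i,\ e\in E\}$. The list of $a_i$ is
\[
P(a_i):\ [V_i],\ [T_i],\ u_i,\ [\{u_j:j\ne i\}],\ w_i,\ [\{w_j:j\ne i\}],\ [D_i],
\]
and her capacity is the length of this list.

Suppose that $H$ can be split. For $i<j$, give the copy in $V_{ij}$ of the first class to $a_i$, and that of the second class to $a_j$. Also give $\{u_i,w_i\}\cup D_i$ to $a_i$. This matching $M$ has size at least $n_1L$. To see that it is a POM, let $M'$ be a matching in which nobody is worse off. If some course in $\bigcup_iV_i$ has lost its holder, consider the first such course in the fixed order. Its holder in $M$ has the same better courses in $M$ and $M'$, so she is worse off, a contradiction. Hence these courses are allocated as in $M$. Then nobody holds a complete copy of an edge, so nobody holds a course $t_{ij}^e$. Continuing down the lists, every $a_i$ must keep $u_i$, then every $a_i$ must keep $w_i$, and finally every $a_i$ must keep $D_i$. Thus $M'=M$.

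Now suppose that $H$ cannot be split, and let $M$ be a POM. Assume that two applicants $a_i$ and $a_j$ hold courses in $D_i$ and $D_j$ respectively. Then $a_i$ holds $u_i,w_i$ and $a_j$ holds $u_j,w_j$. Every course in $V_{ij}$ is held by $a_i$ or $a_j$, since nobody else accepts it and either of them could add it. So one of them, say $a_i$, holds the whole copy in $V_{ij}$ of some edge $e$. Let $a_i$ give up $u_i$ and her courses in $D_i$, and receive $t_{ij}^e$ and $w_j$. Let $a_j$ give up $w_j$ and her courses in $D_j$, and receive $u_i$. The result is a matching in which $a_i$ has gain $t_{ij}^e$ and $a_j$ has gain $u_i$, a contradiction. Hence $|M|\le L+s$.

Since $n_1L/(L+s)>n_1-\varepsilon$, an approximation within $n_1-\varepsilon$ would decide whether $H$ can be split.
\end{proof}

\section{Hardness beyond NP}\label{s_sigma}
In Section \ref{ss_test} we construct an instance in which it is $\ST$-hard to decide whether some POM fills all elementary courses. In Section \ref{ss_amp} we extend it so that almost all of the size of a POM depends on the answer. We start from the following $\ST$-complete problem \cite{Sto76}.
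\begin{quote}
\emph{Name:} {\sc non-extendable assignment}\\
\emph{Instance:} a CNF formula $\varphi$ with variables $V=\{v_1,\dots,v_n\}$ and non-empty clauses $\varphi_1,\dots,\varphi_m$, and a set $X\subseteq V$.\\
\emph{Question:} is there a truth assignment to $X$ that does not extend to a satisfying assignment of $\varphi$?
\end{quote}

We may assume that every literal occurs at most twice and that $2\le n\le m$, by a standard device (cf.\ \cite{Tov84}). First discard unused variables. Then, for each variable $v$, replace its occurrences by new variables $v^1,\dots,v^r$ outside $X$, and add the $r+1$ clauses expressing $v\Rightarrow v^1\Rightarrow\dots\Rightarrow v^r\Rightarrow v$. This does not change which assignments to $X$ extend.

\subsection{Testing for Pareto optimality}\label{ss_test}
We define a simple instance $J$. Its elementary courses are
\begin{itemize}\itemsep0pt
\item $e_j$, $w_j$ and $u_j$ for $1\le j\le m$, where $e_{m+1}$ means $e_1$;
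\item $s_i$ and $s_i'$ for $1\le i\le n$;
\item $o_\ell^1$ and $o_\ell^2$ for each of the $2n$ literals $\ell$.
\end{itemize}
If $\varphi_j$ contains the $r$th occurrence of $\ell$, we write $o(j,\ell)=o_\ell^r$. There are two further kinds of course:
\begin{itemize}\itemsep0pt
\item $c_j^\ell$ for each literal $\ell$ of each clause $\varphi_j$, with prerequisites $e_{j+1}$ and $o(j,\ell)$;
\item $t_i$ for $1\le i\le n$, with prerequisites $w_i$ and $s_i$ if $v_i\in X$, and with the single prerequisite $w_i$ otherwise.
\end{itemize}
There is an applicant $a_j$ for each clause and an applicant $p_\ell$ for each literal. All have capacity 3, and their lists are
\[
\begin{array}{rll}
P(a_j): & [\{c_j^\ell:\ell\in\varphi_j\}],\ e_j,\ w_j,\ u_j,\ e_{j+1},\ [\{o(j,\ell):\ell\in\varphi_j\}] & (1\le j\le m)\\[2pt]
P(p_\ell): & t_i,\ o_\ell^1,\ o_\ell^2,\ s_i,\ s_i',\ w_i & (\ell\in\{v_i,\bar v_i\}).
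\end{array}
\]
For a truth assignment $f$ to $V$, define a matching $M_f$ by $M_f(a_j)=\{e_j,w_j,u_j\}$ and, for $\ell\in\{v_i,\bar v_i\}$,
\[
M_f(p_\ell)=\begin{cases}\{o_\ell^1,o_\ell^2,s_i\}&\text{if $\ell$ is true under $f$,}\\
\{o_\ell^1,o_\ell^2,s_i'\}&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{l_dom}
$M_f$ is dominated in $J$ if and only if $\varphi$ has a satisfying assignment that agrees with $f$ on $X$.
\end{lem}
\begin{proof}
Let $f'$ be such an assignment. For each $j$ choose a literal $\ell\in\varphi_j$ that is true under $f'$, and replace the bundle of $a_j$ by $\{c_j^\ell,e_{j+1},o(j,\ell)\}$. For each $i$, let $\ell\in\{v_i,\bar v_i\}$ be the literal that is true under $f'$, and replace the bundle of $p_\ell$ by $t_i$ and its prerequisites. No course appears in two new bundles. Each course $e_{j+1}$, $w_i$ or $o(j,\ell)$ that is used has been released by its previous holder. The course $s_i$ is needed only if $v_i\in X$, and then $p_\ell$ already held it. So we obtain a matching, and every applicant whose bundle has changed is better off.

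Conversely, suppose that $M'$ dominates $M_f$, and call an applicant \emph{active} if her bundle changes. By (G2), the gain of an active $a_j$ is some $c_j^\ell$. Likewise the gain of an active $p_\ell$, where $\ell\in\{v_i,\bar v_i\}$, is $t_i$ if $\ell$ is true under $f$, and is $t_i$ or $s_i$ otherwise.

Suppose that no $a_j$ is active. Then no $p_\ell$ can obtain $w_i$, and so none can obtain $t_i$. Hence the applicants of true literals are inactive and keep the courses $s_i$. The applicants of false literals are then inactive too, so $M'=M_f$, a contradiction. Thus some $a_j$ is active. An active $a_j$ holds $e_{j+1}$, which makes $a_{j+1}$ active (indices modulo $m$). Therefore every $a_j$ is active.

Call a literal $\ell\in\{v_i,\bar v_i\}$ \emph{chosen} if $p_\ell$ holds $t_i$ in $M'$. Since $t_i$ has capacity 1, no two complementary literals are chosen. Each $a_j$ holds $c_j^\ell$, and hence $o(j,\ell)$, for some $\ell\in\varphi_j$. Then $p_\ell$ has lost $o(j,\ell)$, and by (G1) the literal $\ell$ is chosen. So every clause contains a chosen literal.

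Finally, let $v_i\in X$, and suppose that a chosen literal $\ell\in\{v_i,\bar v_i\}$ is false under $f$. Then $p_\ell$ holds $t_i$ and $s_i$ in $M'$. So $p_{\bar\ell}$ has lost $s_i$, and by (G1) her gain is $t_i$, which is impossible. Hence we obtain the required assignment by making the chosen literals true and giving the remaining variables their values under $f$.
\end{proof}

\begin{thm}\label{t_dom}
Deciding whether a given matching in an instance of {\sc capr} is Pareto optimal is co-NP-complete. This holds even for simple instances in which every applicant has capacity 3, every course has at most two prerequisites, and all preference lists are complete.
\end{thm}
\begin{proof}
Membership of co-NP is clear. Take $X=\emptyset$ and any $f$. By Lemma \ref{l_dom}, $M_f$ is Pareto optimal if and only if $\varphi$ is unsatisfiable. Now append to each list the courses that it omits. All applicants are full in $M_f$, so by (G2) no appended course can be a gain. The proof of Lemma \ref{l_dom} therefore applies unchanged.
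\end{proof}

From now on $J$ has its original lists.

\begin{lem}\label{l_canon}
If $M$ is a POM in $J$ in which every elementary course is full, then $M=M_f$ for some $f$.
\end{lem}
\begin{proof}
There are $3(m+2n)$ elementary courses, and this is also the total capacity of the applicants. So only elementary courses are held in $M$. Let $f$ make $v_i$ true if and only if $p_{v_i}$ holds $s_i$ in $M$. If $\ell\in\{v_i,\bar v_i\}$ is false under $f$, then $p_\ell$ does not hold $s_i$ in $M$, and in $M_f$ she holds her three best elementary courses other than $s_i$. Every other applicant holds her three best elementary courses in $M_f$. Thus nobody prefers $M$ to $M_f$. Since $M$ is a POM, $M=M_f$.
\end{proof}

\subsection{Finding large POMs}\label{ss_amp}
Let $Q\ge4$ and $h\ge1$ be integers. Take a rooted tree with $h$ internal nodes, each having exactly $Q$ children. Denote its root by $\tau_0$ and its leaves by $1,\dots,K$, where $K=h(Q-1)+1$. We extend $J$ to a simple instance $I$ by adding the following courses:
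\begin{itemize}\itemsep0pt
\item an elementary course $g_\tau$ for each node $\tau$;
\item for each internal node $\tau$, a set $F_\tau$ of $Q-1$ courses whose only prerequisite is $g_\tau$;
\item for each leaf $i$, an elementary course $r_i$ and a set $D_i$ of $Q-1$ courses whose only prerequisite is $r_i$;
\item for each ordered pair of distinct leaves $i,j$, a course $x_{ij}$ with prerequisites $g_i$ and $r_j$.
\end{itemize}
We add an applicant $z$ of capacity 1. We also add an applicant $y_\tau$ for each internal node $\tau$ and an applicant $b_i$ for each leaf $i$, all of capacity $Q$. Writing $C_0$ for the set of elementary courses of $J$, the new lists are
\[
\begin{array}{rl}
P(z): & [C_0],\ g_{\tau_0}\\[2pt]
P(y_\tau): & g_\tau,\ [F_\tau],\ [\{g_{\tau'}:\tau'\text{ is a child of }\tau\}]\\[2pt]
P(b_i): & [\{x_{ij}:j\ne i\}],\ r_i,\ [D_i],\ [\{r_j:j\ne i\}],\ g_i.
\end{array}
\]
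Let $N_0=3(m+2n)+1$. The total capacity of the applicants in $I$ is
\begin{equation}\label{e_N}
N=N_0+Q(h+K)=N_0+hQ^2+Q.
\end{equation}

Applicant $z$ tests whether all courses in $C_0$ are full, an idea taken from the proof of \cite[Theorem 19]{CKM18}. If she does not take $g_{\tau_0}$, the vacancy multiplies down the tree until every $g_i$ is available. Any two applicants $b_i$ and $b_j$ then wish to exchange $r_i$ and $r_j$, at the expense of $D_i$ and $D_j$.

\begin{lem}\label{l_amp}
The instance $I$ has the following properties.
\begin{itemize}\itemsep0pt
\item[(a)] If some $M_f$ is a POM in $J$, then $I$ has a POM of size $N$.
\item[(b)] If $z$ holds $g_{\tau_0}$ in a POM $M$ of $I$, then the restriction of $M$ to the applicants of $J$ is a POM in $J$ and equals some $M_f$.
\item[(c)] If $z$ does not hold $g_{\tau_0}$ in a POM $M$ of $I$, then $|M|\le N_0+h(4Q-3)+Q+2$.
\end{itemize}
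\end{lem}
\begin{proof}
(a) Extend $M_f$ to a matching $M$ by giving $g_{\tau_0}$ to $z$, the courses $g_{\tau'}$ of the children $\tau'$ of $\tau$ to each $y_\tau$, and $\{r_i\}\cup D_i$ to each $b_i$. Every applicant is full, so $|M|=N$.

Let $M'$ be a matching in which nobody is worse off. Its restriction to the applicants of $J$ is a matching in $J$, and so equals $M_f$. Hence no course in $C_0$ is available to $z$, and she keeps $g_{\tau_0}$. If $\tau$ is internal and $g_\tau$ keeps its holder, then $y_\tau$ can hold neither $g_\tau$ nor any course in $F_\tau$, so she keeps her bundle. By induction from the root, every $g_\tau$ keeps its holder. Then no $b_i$ can hold a course $x_{ij}$, and by (G2) each $b_i$ keeps her bundle. Thus $M'=M$.

(b) The only new applicant who accepts courses of $J$ is $z$, and she holds none of them. So any matching in $J$ that dominates the restriction would extend to a matching that dominates $M$. Also, every course in $C_0$ is full, for otherwise $z$ could move to it. Now apply Lemma \ref{l_canon}.

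(c) Let $\tau$ be an internal node. Apart from $y_\tau$, exactly one applicant accepts $g_\tau$: this is $z$ if $\tau=\tau_0$, and the applicant of the parent of $\tau$ otherwise. Suppose that this applicant does not hold $g_\tau$. Then nobody other than $y_\tau$ holds a course in $\{g_\tau\}\cup F_\tau$. This is the best bundle of $y_\tau$, so by Pareto optimality she holds exactly this bundle. In particular she holds $g_{\tau'}$ for no child $\tau'$ of $\tau$. By induction from the root, this applies to every internal node. Hence, for each leaf $i$, the course $g_i$ is either free or held by $b_i$.

Suppose that two applicants $b_i$ and $b_j$ hold courses in $D_i$ and $D_j$ respectively. Then $b_i$ holds $r_i$ and $b_j$ holds $r_j$, so $x_{ij}$ and $x_{ji}$ are free. We change the bundle of $b_i$ as follows.
\begin{itemize}\itemsep0pt
\item If she holds $g_i$, we remove $r_i$ and her courses in $D_i$, which are at least two courses altogether, and we add $x_{ij}$ and $r_j$.
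\item If she does not hold $g_i$, then she holds no course $x_{ij'}$, and we replace her whole bundle by $\{x_{ij},g_i,r_j\}$.
\end{itemize}
In both cases her new bundle is feasible, it does not contain $r_i$, and she prefers it, with gain $x_{ij}$. Changing the bundle of $b_j$ symmetrically gives a matching that dominates $M$, a contradiction. So at most $Q-1$ courses in $\bigcup_iD_i$ are held.

The applicants $b_i$ together hold at most $K$ courses $r_j$ and at most $K$ courses $g_j$. They also hold at most $K$ courses $x_{ij}$. Indeed $x_{ij}$ can be held only if $b_i$ holds $r_j$, which for each $j$ is true of at most one $i$. The applicants $y_\tau$ hold $hQ$ courses, and all remaining applicants hold at most $N_0$. Therefore
\[|M|\le N_0+hQ+3K+Q-1=N_0+h(4Q-3)+Q+2.\qedhere\]
\end{proof}

\begin{thm}\label{t_sigma}
For simple instances $I$ of {\sc capr} in which each course has at most two prerequisites, the following hold.
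\begin{itemize}\itemsep0pt
\item[(i)] It is $\ST$-hard to distinguish $\opt(I)=N$ from $\opt(I)<6\sqrt N$.
\item[(ii)] For every fixed $Q\ge4$, it is $\ST$-hard to distinguish $\opt(I)=N$ from $\opt(I)<4N/Q$ when the largest applicant capacity is $Q$.
\end{itemize}
Hence no polynomial-time algorithm with an NP oracle approximates \mpc\ within $\sqrt N/6$ for all large $N$, or within $Q/4$ for a fixed $Q\geq4$, unless $\ST=\mathrm{P}^{\mathrm{NP}}$.
\end{thm}
\begin{proof}
By Lemma \ref{l_dom}, $(\varphi,X)$ is a yes-instance of {\sc non-extendable assignment} if and only if some $M_f$ is a POM in $J$. For a yes-instance, Lemma \ref{l_amp}(a) gives $\opt(I)=N$. For a no-instance, Lemma \ref{l_amp}(b) shows that $z$ holds $g_{\tau_0}$ in no POM of $I$. The bound in Lemma \ref{l_amp}(c) then applies to $\opt(I)$. Note also that $N>hQ^2$ by (\ref{e_N}).

For (i), take $h=1$ and $Q=N_0$. The bound becomes $6Q-1$, which is less than $6\sqrt N$. For (ii), take $h=N_0+Q$. Then $3h\ge N_0+Q+2$, so the bound is at most $4hQ$, which is less than $4N/Q$. In both cases $I$ can be constructed in polynomial time.
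\end{proof}

\begin{cor}\label{c_sigma}
\mpcd\ is $\ST$-complete, even for simple instances in which each applicant has capacity at most 4 and each course has at most two prerequisites.
\end{cor}
\begin{proof}
The problem asks whether there exists a sufficiently large matching that no matching dominates, so it lies in $\ST$. Hardness follows from Theorem \ref{t_sigma}(ii) with $Q=4$.
\end{proof}

It is shown in \cite[Example 7]{CKM18} that {\sf SM-CAPR} misses some POMs. Our last example shows, without any complexity assumption, that it can miss all the large ones.

\begin{example}\label{e_sm}
Fix any yes-instance $(\varphi,X)$, and construct $I$ with $h=1$ and any $Q\ge N_0$. By Lemmas \ref{l_dom} and \ref{l_amp}(a), $I$ has a POM of size $N$. Let $M$ be the POM returned by {\sf SM-CAPR} under an arbitrary policy, and suppose that $z$ holds $g_{\tau_0}$ in $M$. The mechanism never revokes an assignment, so $z$ never held a course of $J$. Hence the first applicant of $J$ to have a turn finds all courses of $J$ free. She takes her first choice, which is not elementary. This contradicts Lemma \ref{l_amp}(b), since only elementary courses are held in $M_f$. So Lemma \ref{l_amp}(c) gives
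\[|M|\le N_0+5Q-1<6\sqrt N.\]
By Theorem \ref{t_alg}, this gap is the largest possible up to the factor 6. \qed
\end{example}

\section{Open problems and directions for future research}\label{s_open}
\begin{enumerate}
\item {\bf The remaining constants.} Theorems \ref{t_alg} and \ref{t_sigma} determine the best ratio in terms of $N$ only up to a constant factor. Also, for fixed $Q\geq 4$ we have shown that the ratio $Q-\varepsilon$ is NP-hard, but our $\ST$-hardness result is for the ratio $Q/4$. Can an algorithm with an NP oracle achieve a ratio below $Q$?
\item {\bf Complete preference lists.} Theorem \ref{t_dom} allows complete lists, whereas our inapproximability proofs rely on unacceptable courses. Does \mpc\ admit a better ratio when the lists are complete and the prerequisites are common to all applicants?
\item {\bf Corequisites.} The $N^{1-\varepsilon}$ lower bound of \cite{CKM18} uses an applicant of very large capacity. It would be interesting to find the exact threshold for corequisites when $Q$ is fixed.
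\end{enumerate}

\end{document}
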